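\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ravg}{r_{\text{average}}}
\newcommand{\rbay}{r_{\text{Bayes}}}
\newcommand{\rpost}{r_{\text{ex-post}}}

\title{Average-case and Bayesian Ratios of Random Priority\\ with Independent Unit-Range Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The assignment problem asks how to allocate $n$ indivisible items to $n$ self-interested agents, and \textit{Random Priority} is its standard truthful mechanism. When preferences are random, efficiency is measured in two ways. The \textit{average-case ratio} is the expected ratio of the optimal welfare to the mechanism's welfare. The \textit{Bayesian ratio} is the ratio of their expectations. Gao and Zhang \cite{GZ19} bound the first and stress that it differs from the second. In this paper, we ask how different the two can be. We show that for independent agents with unit-range values, the two ratios of Random Priority are within an absolute constant factor of each other, whatever the distributions. Moreover, the factor is $1+O(W^{-1/2})$, where $W$ is the expected welfare of the mechanism. Up to a logarithm in the error term, this remains true when the optimum is compared with the welfare of a single random order. When agents form independent blocks of size at most $d$, the largest factor by which the average-case ratio can exceed the Bayesian ratio is $\Theta(\min\{d,\sqrt n\})$. Along the way, we obtain concentration inequalities for the welfare of Random Priority that do not depend on the size of the market.
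\end{abstract}

\section{Introduction}
Algorithmic Mechanism Design \cite{NR99,PT09} evaluates a truthful mechanism by comparing its outcome with the best outcome available to a planner who knows all preferences. The comparison is traditionally made on the worst input. When the worst input is unrepresentative, one draws the input from a distribution instead, and must then decide whether to average before or after taking the ratio. Averaging first gives the \textit{Bayesian ratio}, which is convenient because expectation is linear. Averaging last gives the \textit{average-case approximation ratio}, which does not let a high welfare on some inputs compensate for a poor approximation on others.

In the \textit{assignment problem}, $n$ agents report their values for $n$ items, and each agent receives one item. \textit{Random Priority}, also called Random Serial Dictatorship, lets the agents choose one at a time in a uniformly random order. With the usual unit-range normalization of values, its worst-case ratio for social welfare is $\Theta(\sqrt n)$ \cite{FFZ14,ASZ14}.

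The average-case ratio can be much smaller. It is at most $1+e$ for uniform values \cite{DGZ17}. Gao and Zhang \cite{GZ19} proved an asymptotic bound of $1/\mu$ for i.i.d.\ values with mean $\mu$. They also proved a constant bound for independent values whose means and variances satisfy $\sum\mu_{ij}=\Omega(n^2)$ and $\sum\sigma_{ij}^2=\omega(n)$. They take care to separate their measure from the Bayesian one, which they regard as usually the more tractable. This raises a question that appears not to have been studied: when preferences are independent, can the two measures actually disagree about Random Priority?

There is reason to think so. If the agents choose in a fixed order, one random agent suffices to make the two ratios differ by a factor $\Omega(n)$ (Example~\ref{ex:fixed}). We show that a random order rules this out. For unit-range values, with $W\ge1$ denoting the expected welfare of Random Priority, we prove the following.
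\begin{itemize}
\item When the agents are independent, the average-case ratio divided by the Bayesian ratio lies between $W/(W+1)$ and $1+C/\sqrt W$, for an absolute constant $C$ (Theorem~\ref{thm:main}). The distributions may differ across agents and depend on $n$, and the values of one agent may be arbitrarily correlated.
\item When the agents are independent, we may also put the welfare of a single random order in the denominator of the average-case ratio. The upper bound then becomes $1+C\ln(2W)/\sqrt W$ (Theorem~\ref{thm:post}).
\item When the agents form independent blocks of size at most $d$, the average-case ratio is $O(\min\{d,\sqrt n\})$ times the Bayesian ratio, and this is tight (Theorem~\ref{thm:blocks}). This addresses, for block dependence, the question of correlated domains raised in \cite{GZ19}.
\end{itemize}
Thus, for independent unit-range agents, any bound on one ratio is a bound on the other up to a constant factor, and up to $1+o(1)$ if $W\to\infty$. Since $W\ge\frac1n\sum\mu_{ij}$ and $\sigma_{ij}^2\le\mu_{ij}$, \emph{either} condition of \cite{GZ19} alone makes the two ratios asymptotically equal. Our results also cover distributions that satisfy neither condition, where both ratios can be of order $\sqrt n$.

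The proofs in \cite{DGZ17,GZ19} replace the welfare by the lower bound $\frac1n\sum a_{ij}$, where $a_{ij}$ are the values. This can lose a factor $n$, so we must control the welfare itself. The difficulty is that one agent's choice can start a long chain of displacements. Our main observation is that such a chain limits itself. If many waiting agents would gain from one extra item, that item is taken soon, and then all of them lose the gain together. It follows that an agent costs the others at most four times the square root of the welfare.

\subsection{Related Work}
The assignment problem with cardinal preferences goes back to \cite{HZ79}. Random Priority is studied in \cite{AS98}, and its welfare in \cite{BCK11,FFZ14,ASZ14}. Recently, \cite{CGH26} determined the best ratio of expectations attainable by ordinal matching mechanisms when each agent's favorite items are uniformly random.

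Expected ratios were used in scheduling by \cite{SSS06}, and were compared with ratios of expectations for online problems by \cite{GGLS08}. The closest result to ours is due to Ezra et al.\ \cite{ELRRT22}. They show that for prophet inequalities with any downward-closed constraint, the best guarantees under the two measures are within a constant factor. Their reductions change the algorithm and rely on concentration of the optimum. We use the same property of the optimum. However, our mechanism and distribution are fixed, and the mechanism's welfare is in the denominator, so our main task is to bound its lower tail.

Concentration of the admission cutoffs of Random Priority for schools with large capacities is proved in \cite{V21}. For unnormalized values, \cite{CH24} shows that $O(n\varepsilon^{-2}\ln(1/\delta))$ random orders suffice to estimate its expected welfare within a factor $1\pm\varepsilon$ with probability $1-\delta$. For unit-range values, our Lemma~\ref{lem:varZ} removes the factor $n$.

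\section{Preliminaries}
There are $n\ge4$ agents and $n$ items. An \textit{instance} is a matrix $A=[a_{ij}]$, where $a_{ij}$ is the value of agent $i$ for item $j$. Values are \textit{unit-range}: $\max_j a_{ij}=1$ and $\min_j a_{ij}=0$ for every $i$. For a set $R$ of items, let $v_i(R)=\max_{j\in R}a_{ij}$, with $v_i(\emptyset)=0$. We say that the agents are \textit{independent} if the rows of $A$ are independent random vectors.

Random Priority (RP) draws a uniformly random order, independently of $A$. Each agent in turn takes her most valuable remaining item, with ties going to the lowest-numbered item. Equivalently, the agents choose at independent \textit{arrival times} that are uniform on $[0,1]$. Let $Z$ be the sum of the utilities in the resulting matching, and let $u_i$ be the utility of agent $i$ averaged over the order. We write
\[
F=SW_{\mathrm{RP}}(A)=\E[Z\mid A]=\sum_i u_i,\qquad W=\E[F],\qquad M=\E[\OPT],
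\]
where $\OPT=SW_{\OPT}(A)$ is the maximum welfare of a matching. The first agent has utility $1$, so $Z\ge1$, $F\ge 1$ and $1\le W\le M$. The agent in position $q$ gets at least her $q$th largest value, so $F\ge\frac1n\sum a_{ij}$.

We write $\E[X;G]$ for $\E[X\mathbf 1_G]$. The letter $C$ denotes absolute constants, which may change from line to line. We will use the following well-known monotonicity property throughout.

\begin{lemma}\label{lem:mono}
Let $R\subseteq R'$ be sets of items. Let a sequence of at most $|R|$ agents choose from $R$, and let a subsequence of them choose from $R'$. Then every item left in the first run is also left in the second.
\end{lemma}
\begin{proof}
Each step preserves the inclusion. This is clear if the agent chooses only in the first run. If she chooses in both, her choice from the larger set either lies outside the smaller set or is also her choice from the smaller set.
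\end{proof}

The \textit{Bayesian}, \textit{average-case} and \textit{ex-post} ratios of RP are, respectively,
\[
\rbay=\frac MW,\qquad \ravg=\E\left[\frac{\OPT}{F}\right],\qquad \rpost=\E\left[\frac{\OPT}{Z}\right].
\]
The second is the measure of \cite{DGZ17,GZ19}. By Jensen's inequality, $\ravg\le\rpost$. Our first example shows that independence and truthfulness alone do not tie an expected ratio to a ratio of expectations. The second will supply our lower bounds.

\begin{example}\label{ex:fixed}
Let the agents choose in the fixed order $1,\dots,n$. Agent $i\ge2$ values only item $i-1$. Agent $1$ values only item $n$ or only item $1$, each with probability $1/2$. In the first case the welfare is $n$. In the second, each agent $i$ takes item $i$, so the welfare is $1$ while $\OPT=n-1$. The expected ratio is $n/2$, and the ratio of expectations is below $2$.
\end{example}

\begin{example}\label{ex:family}
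Let $m\le n/2$ and $J\subseteq\{n-m+1,\dots,n\}$. Set $a_{i1}=1$ for all $i$ and $a_{ii}=1$ for $i\in\{2,\dots,m\}\cup J$. All other values are $0$. Under RP, the first agent takes item $1$. A later agent $i$ takes item $i$ if she values it and it is available, and otherwise takes the lowest-numbered remaining item. Hence items $1,\dots,m$ are gone after $2m$ steps. An agent $i\in J$ gets item $i$ whenever her position is between $2$ and $n-m+1$. Therefore
\begin{equation}\label{eq:family}
\OPT=m+|J|,\qquad 1+|J|\Big(1-\frac mn\Big)\le F\le 1+|J|+\frac{2m^2}{n}.
\end{equation}
\end{example}

\section{Independent Agents}
In this section we compare $\ravg$ with $\rbay$. We first bound the effect of one item, and then of one agent, on a fixed instance. The following standard inequalities turn these bounds into concentration \cite[Theorems 3.1, 6.6 and 6.12]{BLM13}.

\begin{theorem}\label{thm:tools}
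Let $f$ be a bounded function of finitely many independent random variables. For each $k$, let $f_k$ be a bounded function of all of them except the $k$th.
\begin{enumerate}
\item[(a)] (Efron--Stein) $\Var[f]\le\sum_k\E[(f-f_k)^2]$.
\item[(b)] (Modified log-Sobolev) Let $L(s)=\ln\E[e^{-sf}]$ and $\psi(x)=e^x-x-1$. Then
\[
\big(sL'(s)-L(s)\big)\,\E[e^{-sf}]\le\sum_k\E\big[e^{-sf}\psi(s(f-f_k))\big].
\]
\item[(c)] (Self-bounding functions) If $0\le f-f_k\le1$ for all $k$ and $\sum_k(f-f_k)\le f$, then for $x>0$,
\[
\Pr\{f\ge\E[f]+x\}\le\exp\Big(-\frac{x^2}{2\E[f]+2x/3}\Big).
\]
\end{enumerate}
\end{theorem}

The key lemma says that an extra item can be very useful only at positions where expected utility is falling quickly, or where few agents remain.

\begin{lemma}\label{lem:item}
Fix $m$ agents with their values, and item sets $R\subset R^+$ with $|R|\ge m$ and $|R^+\setminus R|=1$. Let the agents choose in the same uniformly random order, once from $R^+$ and once from $R$. Denote the expected utilities of position $q$ in these runs by $w_q$ and $w_q-y_q$, and put $w_{m+1}=0$. Then for $1\le q\le m$ we have $w_q\ge w_{q+1}$, $y_q\ge0$ and
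\[
y_q^2\le w_q-w_{q+1}+\frac{w_q}{m-q+1}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mono}, the sets $T\subset T^+$ left after $q-1$ steps differ in exactly one item $j$. Put $g_i=v_i(T^+)-v_i(T)\in[0,1]$. In particular $0\le y_q\le w_q\le1$, which settles the case $q=m$.

For $q<m$, let $i$ and $i'$ be the agents in positions $q$ and $q+1$. By symmetry, $w_q=\E[v_{i'}(T^+)]$. So $w_q-w_{q+1}$ is the expected loss that the choice of $i$ from $T^+$ causes to $i'$. If $g_i>0$, then $i$ takes $j$, and this loss is $g_{i'}$. Hence
\[
w_q-w_{q+1}\ge\E[g_{i'};\,g_i>0]\ge\E[g_ig_{i'}].
\]
Let $\bar g$ be the average of $g$ over the $\ell=m-q+1$ agents who remain after $q-1$ steps. Then
\[
y_q^2\le\E[\bar g^2]=\frac{\ell-1}{\ell}\E[g_ig_{i'}]+\frac1\ell\E[g_i^2]\le w_q-w_{q+1}+\frac{w_q}{\ell}.\qedhere
\]
\end{proof}

Let $F_k$ be the welfare of RP, averaged over the order, when agent $k$ is removed and all items are kept. The \textit{externality} of agent $k$ is $e_k=F_k-\sum_{i\ne k}u_i$. It is nonnegative by Lemma~\ref{lem:mono}.

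\begin{lemma}\label{lem:ext}
On every instance, $\sum_k e_k\le F$ and $\max_k e_k\le4\sqrt F$.
\end{lemma}
\begin{proof}
Firstly, $\frac1n\sum_kF_k$ is the expected welfare of the first $n-1$ positions, so it is at most $F$. Thus $\sum_ke_k=\sum_kF_k-(n-1)F\le F$. In particular, $F_k\le F+e_k\le2F$.

Secondly, let $w_1\ge\dots\ge w_{n-1}$ be the expected utilities of the positions in the market without $k$, and put $w_n=0$. A random order of all agents is obtained by inserting $k$ after the first $p$ others, with $p$ uniform on $\{0,\dots,n-1\}$. Condition on $p$ and on these $p$ agents in their order. Agent $k$ removes one item, so Lemma~\ref{lem:item} applies to the agents after her. Averaging over the first $p$ agents with Jensen's inequality, we find that the expected loss of the $q$th other agent, for $q>p$, is at most $\sqrt{w_q-w_{q+1}+w_q/(n-q)}$. Since $\Pr\{p<q\}=q/n$,
\[
e_k\le\sum_{q=1}^{n-1}\frac qn\sqrt{w_q-w_{q+1}}+\sum_{q=1}^{n-1}\frac qn\sqrt{\frac{w_q}{n-q}}.
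\]
We have $\sum_q q(w_q-w_{q+1})=F_k$ and $\sum_q q/n^2\le1/2$. By Cauchy--Schwarz, the first sum is at most $\sqrt{F_k/2}$. Since $qw_q\le F_k$, the second is at most $\sum_q\sqrt{F_k/(n(n-q))}\le2\sqrt{F_k}$. So $e_k\le(1+2\sqrt2)\sqrt F$.
\end{proof}

\begin{lemma}\label{lem:conc}
For independent agents, $\Var[F]\le5\E[F^{3/2}]\le35W^{3/2}$. Moreover, for $0<\varepsilon\le1$,
\[
\Pr\{F\le(1-\varepsilon)W\}\le\exp\big(-\varepsilon^2\sqrt W/140\big).
\]
\end{lemma}
\begin{proof}
The quantity $F_k$ does not depend on row $k$, and $F-F_k=u_k-e_k\le1$. By Lemma~\ref{lem:ext},
\[
\sum_k(F-F_k)^2\le\sum_k(u_k^2+e_k^2)\le F+4F^{3/2}\le5F^{3/2}.
\]
Let $\nu=5\E[F^{3/2}]$. Theorem~\ref{thm:tools}(a) gives $\Var[F]\le\nu$. By Cauchy--Schwarz,
\[
\nu\le5\sqrt{W\,\E[F^2]}\le5W^{3/2}+5\sqrt{W\nu}\le5W^{3/2}+\frac{25W}2+\frac\nu2,
\]
and hence $\nu\le35W^{3/2}$.

Now let $0<s\le1$ and $L(s)=\ln\E[e^{-sF}]$. Since $\psi(x)\le x^2$ for $x\le1$, Theorem~\ref{thm:tools}(b) gives
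\[
\big(sL'(s)-L(s)\big)\E[e^{-sF}]\le5s^2\E[e^{-sF}F^{3/2}]\le\nu s^2\,\E[e^{-sF}].
\]
The last step holds because a decreasing and an increasing function of $F$ have nonpositive covariance. So $(L(s)/s)'\le\nu$. As $L(s)/s\to-W$ when $s\to0$, we get $L(s)\le-sW+35W^{3/2}s^2$. Markov's inequality with $s=\varepsilon/(70\sqrt W)$ completes the proof.
\end{proof}

The last building block passes from concentration to ratios. We state it so that it applies to both $F$ and $Z$.

\begin{lemma}\label{lem:ratio}
For independent agents and $X\in\{F,Z\}$,
\[
\frac{\E[\OPT/X]}{\rbay}\le1+\frac{3\Var[X]}{W^2}+2W\,\E\Big[\frac1X;\,X<\frac W2\Big]+\frac CW.
\]
\end{lemma}
\begin{proof}
Removing an agent lowers $\OPT$ by at most her utility in a fixed optimal matching. So Theorem~\ref{thm:tools}(a) and (c) give
\begin{equation}\label{eq:opt}
\Var[\OPT]\le M,\qquad\E[(\OPT-2M)_+]\le\int_M^\infty e^{-3x/8}dx\le\frac CW.
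\end{equation}
Let $\xi=X/W-1$ and $\eta=\OPT/M-1$, both of mean zero. Let $\zeta=W/X$ if $X\ge W/2$, and $\zeta=1$ otherwise. In both cases $\zeta\le1-\xi+2\xi^2$ and $|\zeta-1|\le2|\xi|$. Therefore
\[
\frac WM\,\E\Big[\frac{\OPT}X;\,X\ge\frac W2\Big]\le\E[(1+\eta)\zeta]=\E[\zeta]+\E[\eta(\zeta-1)]\le1+3\E[\xi^2]+\E[\eta^2],
\]
where $\E[\eta^2]\le1/M\le1/W$. On the event $X<W/2$, we use $\frac WM\cdot\frac{\OPT}X\le\frac{2W}X+(\OPT-2M)_+$ and \eqref{eq:opt}.
\end{proof}

We can now answer our question.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $n$ and all independent agents with unit-range values,
\[
\frac W{W+1}\le\frac{\ravg}{\rbay}\le1+\frac C{\sqrt W}.
\]
Moreover, for each $\lambda>0$ there is a sequence of such distributions with $W\to1+\lambda$ and $\ravg/\rbay\to(1+1/\lambda)(1-e^{-\lambda})$.
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:ratio} with $X=F$. Since $F\ge1$, Lemma~\ref{lem:conc} gives
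\[
\frac{\ravg}{\rbay}\le1+\frac{105}{\sqrt W}+2We^{-\sqrt W/560}+\frac CW\le1+\frac{C}{\sqrt W}.
\]
For the lower bound, we use Cauchy--Schwarz, H\"older's inequality and \eqref{eq:opt} in turn:
\[
\ravg\ge\frac{\E[\sqrt{\OPT}]^2}{W}\ge\frac{M^3}{W\,\E[\OPT^2]}\ge\frac M{M+1}\,\rbay\ge\frac W{W+1}\,\rbay.
\]

Finally, take Example~\ref{ex:family} with $m=\lfloor n^{1/3}\rfloor$. Put each of the last $m$ agents in $J$ independently with probability $\lambda/m$. As $n\to\infty$, $|J|$ converges in distribution to a Poisson variable $P$ with mean $\lambda$. By \eqref{eq:family}, $F=1+|J|+o(1)$ uniformly in $J$. So $W\to1+\lambda$ and $\rbay/m\to1/(1+\lambda)$, while $\ravg/m\to\E[1/(1+P)]=(1-e^{-\lambda})/\lambda$.
\end{proof}

Taking $\lambda=2$ shows that the quotient can exceed $1.29$ in arbitrarily large markets. Taking $\lambda$ large shows that the error term cannot be $o(1/W)$.

\section{Independent Agents and a Single Random Order}
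The average-case ratio still averages over the order inside its denominator, although in practice the order is drawn once. In this section we show that this average is immaterial too. Besides Theorem~\ref{thm:tools}, we need the negative association of balls in bins \cite{DR98}.

\begin{theorem}\label{thm:NA}
Color the elements of a finite set independently and uniformly with $K$ colors, and let $I_1,\dots,I_K$ be the color classes. If $f_1,\dots,f_K$ are nonnegative set functions, all nondecreasing or all nonincreasing, then $\E[\prod_cf_c(I_c)]\le\prod_c\E[f_c(I_c)]$.
\end{theorem}

Until Theorem~\ref{thm:post}, the instance is fixed, so $\E[Z]=F$. Let $z_q$ be the utility of position $q$, and let $\bar z_q$ be its conditional expectation given the first $q-1$ positions. Let $R_q$ be the set of items left after $q$ steps. Define
\[
V(R)=\sum_{i=1}^nv_i(R),\qquad V_q=V(R_q),\qquad Y=\frac1n\sum_{q=0}^{n-1}V_q,\qquad\bar Z=\sum_{q=1}^n\bar z_q.
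\]
The sequence $V_q$ is nonincreasing. The agents already served contribute at most $Z$ to $V_{q-1}$, and the others contribute exactly $(n-q+1)\bar z_q$. Hence
\begin{equation}\label{eq:Y}
\frac{qV_q}n\le Y\le Z+\bar Z,\qquad\E[Y]\le2F.
\end{equation}

\begin{lemma}\label{lem:varZ}
On every fixed unit-range instance, $\Var[Z]\le CF^{3/2}$.
\end{lemma}
\begin{proof}
Suppose that the agent in position $p$ is skipped. For $q>p$, let $g_{p,q}\in[0,1]$ be the resulting gain of the agent in position $q$, and let $R_q^p\supset R_q$ be the set left after her choice. Put $G_p=\sum_{q>p}g_{p,q}$. The welfare with an agent skipped does not depend on her arrival time. So Theorem~\ref{thm:tools}(a), applied to the arrival times, gives
\begin{equation}\label{eq:ESZ}
\Var[Z]\le\sum_p\E[(z_p-G_p)^2]\le F+\sum_p\E[G_p^2].
\end{equation}

Firstly, deleting position $p$ from the first $q$ positions leaves a uniformly random sequence of $q-1$ agents. Thus $(z_q+g_{p,q},R_q^p)$ has the same distribution as $(z_{q-1},R_{q-1})$. Since $V(R_q^p)\ge V_q$, every nondecreasing function $h\ge0$ satisfies
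\begin{equation}\label{eq:shift}
0\le\E\big[g_{p,q}\,h(V(R_q^p))\big]\le\E[z_{q-1}h(V_{q-1})]-\E[z_qh(V_q)].
\end{equation}

Secondly, let $p\le a<q<b$, where $b=\min\{2a,n\}$. Condition on the first $q$ positions and apply Lemma~\ref{lem:item} to $R_q\subset R_q^p$. In its notation, $m=n-q$ and $w_1\le V(R_q^p)/m$. With $\ell=b-q\le m$, the conditional expectation of $g_{p,q+1}+\dots+g_{p,b}$ is
\[
\sum_{r=1}^{\ell}y_r\le\sum_{r=1}^\ell\Big(\sqrt{w_r-w_{r+1}}+\sqrt{\frac{w_1}{\ell-r+1}}\Big)\le3\sqrt{\ell w_1}\le3\sqrt{\frac{2aV(R_q^p)}n}.
\]
Here we used $\ell/m\le b/n$. Expanding the square and then telescoping \eqref{eq:shift}, we get
\[
\E\Big[\Big(\sum_{q=a+1}^bg_{p,q}\Big)^2\Big]\le\sum_{q=a+1}^b\E\Big[g_{p,q}\Big(1+9\sqrt{aV(R_q^p)/n}\Big)\Big]\le c_a,
\]
where $c_a=\E[z_a(1+9\sqrt{aV_a/n})]$ for $a\le n$. Set $c_a=0$ for $a>n$.

Thirdly, we add up these estimates. By \eqref{eq:shift}, $c_a/\sqrt a$ is nonincreasing, so $c_a\le\sqrt2\,c_{a'}$ whenever $a/2\le a'\le a$. For $l\ge1$, average this inequality for $a=2^lp$ over the integers $a'\in(2^lp-2^{l-1},2^lp]$. These ranges are disjoint for different $p$, so
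\[
\sum_pc_{2^lp}\le3\cdot2^{-l}\sum_ac_a.
\]
This also holds for $l=0$. Now split $G_p$ according to the ranges $2^lp<q\le2^{l+1}p$. Minkowski's inequality gives
\[
\Big(\sum_p\E[G_p^2]\Big)^{1/2}\le\sum_{l\ge0}\Big(\sum_pc_{2^lp}\Big)^{1/2}\le C\Big(\sum_ac_a\Big)^{1/2}.
\]
By \eqref{eq:Y} and Cauchy--Schwarz, $\sum_ac_a\le F+9\E[Z\sqrt Y]\le F+9\sqrt{2F\,\E[Z^2]}$. So \eqref{eq:ESZ} yields $\Var[Z]\le CF^{3/2}+C\sqrt{F\,\Var[Z]}$, which implies the lemma.
\end{proof}

In particular $\Var[Z]\le CF^2$. By Chebyshev's inequality and the usual median-of-means argument, $O(\varepsilon^{-2}\ln(2/\delta))$ random orders therefore suffice to estimate $F$ within a factor $1\pm\varepsilon$ with probability $1-\delta$.

A variance bound alone does not give a good enough bound on $\E[1/Z]$. To bound the probability of very low welfare, we split the agents at random into groups. Each group has its own chance of exhausting the valuable items.

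\begin{lemma}\label{lem:small}
On every fixed unit-range instance, $\E[1/Z;\,Z\le2F/3]\le C\ln(2F)\,F^{-3/2}$.
\end{lemma}
\begin{proof}
Since $Z\ge1$, we may assume that $F$ exceeds a large absolute constant.

Firstly, let $b=\lceil n/2\rceil$ and $D=\sum_{q\le b}(z_q-\bar z_q)$. This is a sum of martingale differences, so $\E[D]=0$ and $\E[D^2]\le F$. For $q\le b$ we have $\bar z_q\le2V_{q-1}/n$. The agents after position $b$ receive at most $V_b\le2Y$ in total. Thus $Z-D\le4Y$, and Lemma~\ref{lem:varZ} with Chebyshev's inequality gives $\Pr\{Y\le F/8\}\le C/\sqrt F$.

For a set $I$ of agents, let $R_I(t)$ be the set of items left at time $t$ when only the agents in $I$ take part. Put $U(I)=\int_0^1V(R_I(t))\,dt$ and $U=U([n])$. The gaps between arrival times are independent of the order. They have mean $1/(n+1)$, variance at most $1/n^2$, and negative covariances. As $0\le V_q\le n$, the conditional mean of $U$ given the order lies in $[Y/2,Y]$, and its conditional variance is at most $Y$. Chebyshev's inequality with \eqref{eq:Y}, and Markov's inequality, give respectively
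\begin{equation}\label{eq:U}
\Pr\{U\le F/32\}\le C/\sqrt F,\qquad\Pr\{Y\le x\}\le2\Pr\{U\le2x\}.
\end{equation}

Secondly, color the agents as in Theorem~\ref{thm:NA}. By Lemma~\ref{lem:mono}, $U(I)$ is nonincreasing in $I$. Given the coloring, $U(I_1),\dots,U(I_K)$ are independent. By rescaling time, $U(I_1)$ is distributed as $K\int_0^{1/K}V(R_{[n]}(t))\,dt$, which is at most $KU$. So Theorem~\ref{thm:NA} gives
\[
\Pr\{U>Kx\}\le\Pr\{U(I_1)>Kx\}^K\le\Pr\{U>x\}^K\le e^{-K\Pr\{U\le x\}}.
\]
For $0<x\le F/32$, take $K=\lfloor F/(32x)\rfloor$. By \eqref{eq:U}, the left side is at least $1-C/\sqrt F$. Hence $\Pr\{U\le x\}\le CxF^{-3/2}$, and by \eqref{eq:U} again,
\begin{equation}\label{eq:smallY}
\Pr\{Y\le x\}\le CxF^{-3/2}\qquad\text{for }0<x\le F/64.
\end{equation}

Finally, $e^{-z}\le1-z/2$ on $[0,1]$, so conditioning on one position at a time gives $\E[e^{\bar Z/2-Z}]\le1$. Thus $\bar Z\le2Z+4\ln F$, except with probability at most $F^{-2}$. By \eqref{eq:Y}, for $1\le x\le2F/3$,
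\[
\Pr\{Z\le x\}\le\Pr\{Y\le3x+4\ln F\}+F^{-2}.
\]
If $3x+4\ln F\le F/64$, then \eqref{eq:smallY} gives $\Pr\{Z\le x\}\le C(x+\ln F)F^{-3/2}$. Otherwise $x+\ln F\ge F/256$, and the same bound follows from $\Pr\{Z\le2F/3\}\le C/\sqrt F$, which holds by Lemma~\ref{lem:varZ}. So the event $x/2<Z\le x$ contributes at most $C(1+(\ln F)/x)F^{-3/2}$ to $\E[1/Z]$. Summing over the values $x=2^{-l}\cdot2F/3\ge1$, $l\ge0$, proves the lemma.
\end{proof}

We now let the instance be random again.

\begin{theorem}\label{thm:post}
There is an absolute constant $C$ such that, for every $n$ and all independent agents with unit-range values, $\Var[Z]\le CW^{3/2}$ and
\[
\ravg\le\rpost\le\Big(1+\frac{C\ln(2W)}{\sqrt W}\Big)\rbay.
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:conc} and~\ref{lem:varZ} give $\Var[Z]=\Var[F]+\E[\Var[Z\mid A]]\le CW^{3/2}$. On instances with $F\ge3W/4$, the event $Z<W/2$ implies $Z\le2F/3$. So Lemmas~\ref{lem:conc} and~\ref{lem:small} give
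\[
\E\Big[\frac1Z;\,Z<\frac W2\Big]\le\Pr\Big\{F<\frac{3W}4\Big\}+\frac{C\ln(2W)}{W^{3/2}}\le\frac{C\ln(2W)}{W^{3/2}}.
\]
Now apply Lemma~\ref{lem:ratio} with $X=Z$.
\end{proof}

When $W\to\infty$, the variance bounds for $Z$ and $\OPT$ show that $(\OPT/Z)/\rbay\to1$ in probability. Thus one run on one sampled instance reveals all three ratios asymptotically. Also, a fixed instance is a special case of independent agents. So the worst-case guarantee of \cite{FFZ14,ASZ14} holds in the stronger form $\E[\OPT/Z]=O(\sqrt n)$.

\section{Independent Blocks of Correlated Agents}
In this section, the agents are partitioned into fixed blocks of size at most $d$. The blocks are mutually independent, and the rows within a block may have any joint distribution. Lemma~\ref{lem:ext} concerns the removal of single agents, so we need a different argument. We look only at the period up to time $1/(2d)$, when a block behaves much like a single agent.

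Fix a block $B$ and a nonempty set $S$ of items, and let only the agents outside $B$ take part. Let $\rho_A(t)$ be the probability, given $A$, that some item of $S$ remains at time $t$. Let $\rho(t)=\E[\rho_A(t)]$. Both functions are nonincreasing. Define
\[
T_{B,S}=\int_0^{1/(2d)}\rho_A(t)\,dt>0,\qquad\theta_{B,S}=\E[T_{B,S}].
\]

\begin{lemma}\label{lem:life}
For all $B$ and $S$, we have $\E[(\theta_{B,S}/T_{B,S})^2]\le C$.
\end{lemma}
\begin{proof}
We drop the subscripts. Let $t\le1/(2d)$, and color the blocks other than $B$ as in Theorem~\ref{thm:NA}. Let $H_c$ be the event that the agents of color $c$, choosing by themselves, take all of $S$ by time $t$. Put $p=\Pr\{H_c\}$.

On the one hand, let $J$ be a nonempty subset of a block. The probability that this block has color $c$ and that its members who arrive by time $t$ are exactly $J$ is at least
\[
\frac{t^{|J|}(1-t)^d}{K}\ge\frac{t^{|J|}}{2K}\ge\Big(\frac t{2K}\Big)^{|J|}.
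\]
This is at least the probability that its members who arrive by time $t/(2K)$ are exactly $J$. So we can couple the two experiments, block by block, so that the arrivals by time $t/(2K)$ in one are a subset of the arrivals of color $c$ by time $t$ in the other. Given its members, each set is in uniformly random order. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:couple}
\Pr\{H_c\mid A\}\ge1-\rho_A(t/(2K)).
\end{equation}

On the other hand, given only the coloring, the events $H_c$ are independent. The probability of each is nondecreasing in its color class. By Lemma~\ref{lem:mono}, each $H_c$ implies that the agents outside $B$ together take all of $S$ by time $t$. Let $N$ be the number of these events that occur. Theorem~\ref{thm:NA}, applied to their complements and to pairs and triples of them, gives
\begin{equation}\label{eq:NA}
\rho(t)\le(1-p)^K,\qquad\E[N^3]\le(Kp)^3+3(Kp)^2+Kp.
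\end{equation}

Together, \eqref{eq:couple} and \eqref{eq:NA} show that $\rho(t)\le\rho(t/(2K))^K$. Splitting the integral of $\rho$ into intervals of length $\theta/2$, we get $\theta\le\frac\theta2\sum_{K\ge0}\rho(\theta/4)^K$. Hence $\rho(\theta/4)\ge1/2$.

Now take $t=\theta/4$. Then \eqref{eq:NA} gives $Kp\le1$ and $\E[N^3]\le5$. If $T\le\theta/(16K)$, then $\rho_A(\theta/(8K))\le1/2$. In that case \eqref{eq:couple} gives $\E[N^3\mid A]\ge\E[N\mid A]^3\ge K^3/8$. Therefore $\Pr\{\theta/T\ge16K\}\le40/K^3$ for every integer $K\ge1$, and the lemma follows.
\end{proof}

With this lemma, we can compare the welfare with a sum of independent random variables.

\begin{theorem}\label{thm:blocks}
Let $1\le d\le n$. The supremum of $\ravg/\rbay$, over all unit-range distributions with independent blocks of size at most $d$, is $\Theta(\min\{d,\sqrt n\})$.
\end{theorem}
\begin{proof}
For an agent $i$ and $0\le y<1$, let $B$ be her block and let $S=\{j:a_{ij}>y\}$. Write $T_i(y)=T_{B,S}$ and $\theta_i(y)=\theta_{B,S}$. We claim that
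\begin{equation}\label{eq:layer}
\frac12\int_0^1T_i(y)\,dy\le u_i\le2d\int_0^1T_i(y)\,dy.
\end{equation}
Indeed, her utility exceeds $y$ exactly when an item of $S$ remains on her arrival. If she arrives at time $t$, this has probability at most $\rho_A(t)$ by Lemma~\ref{lem:mono}, and $\int_0^1\rho_A(t)\,dt\le2d\,T_i(y)$. If $t\le1/(2d)$, it has probability at least $\rho_A(t)/2$. This is because, with probability at least $1/2$ and independently of the other blocks' arrivals, no other member of $B$ has arrived. This proves \eqref{eq:layer}.

Define
\[
X=\sum_i\int_0^1\theta_i(y)\,dy,\qquad Q=\sum_i\int_0^1\frac{\theta_i(y)^3}{T_i(y)^2}\,dy,\qquad\beta=\E[X].
\]
For each fixed $S$, the variable $T_{B,S}$ is independent of the rows in $B$. Conditioning on row $i$ in the $i$th term, we obtain $\beta\ge W/(2d)$ from \eqref{eq:layer}, and $\E[Q]\le C\beta$ from Lemma~\ref{lem:life}. The $i$th term of $X$ depends only on row $i$ and is at most $1/(2d)$. So the blocks make independent contributions in $[0,1]$ to $X$, and the Chernoff bound gives $\Pr\{X<\beta/2\}\le e^{-\beta/8}$.

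Under the probability weights $\theta_i(y)\,dy/X$, the mean of $T_i(y)/\theta_i(y)$ is at most $2F/X$, by \eqref{eq:layer}. Jensen's inequality for $x\mapsto x^{-2}$ then gives $F^{-2}\le4Q/X^3$. Since also $F\ge1$,
\[
\E[F^{-2}]\le\frac{32\,\E[Q]}{\beta^3}+e^{-\beta/8}\le\frac C{\beta^2}\le\frac{Cd^2}{W^2}.
\]
Removing a block lowers $\OPT$ by at most the block's welfare in a fixed optimal matching, which is at most $d$. So Theorem~\ref{thm:tools}(a) gives $\E[\OPT^2]\le M^2+dM$. If $M\ge d$, Cauchy--Schwarz yields $\ravg\le Cd\,M/W$. If $M<d$, then $\ravg\le M\le d\,\rbay$. In addition, $\ravg=O(\sqrt n)$ by the worst-case bound \cite{FFZ14,ASZ14}, and $\rbay\ge1$. This proves the upper bound.

For the lower bound, take Example~\ref{ex:family} with $m=\lfloor\sqrt n\rfloor$, and let the last $d'=\min\{d,m\}$ agents form a block. Let $J$ be empty or equal to this block, each with probability $1/2$. By \eqref{eq:family}, $F\le3$ in the first case and $F\ge d'/2$ in the second, while $m\le\OPT\le2m$ in both. Hence $\ravg\ge m/6$ and $\rbay\le8m/d'$, so $\ravg/\rbay\ge d'/48$.
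\end{proof}

\section{Conclusion}
This paper showed that, for independent agents with unit-range values, the Bayesian, average-case and ex-post ratios of Random Priority agree within a constant factor. They agree asymptotically whenever the expected welfare tends to infinity. In this setting, an average-case analysis of the mechanism therefore reduces to estimating two expectations.

We comment on the role of the assumptions. Example~\ref{ex:fixed} shows that the random order is needed, and Theorem~\ref{thm:blocks} measures the effect of weakening independence. Some normalization is needed as well. Take Example~\ref{ex:family} with $m=\lfloor\sqrt n\rfloor$ and $J=\emptyset$, divide all values by $n$, and with probability $1/2$ replace the first row by a row of ones. The agents are independent and the values lie in $[0,1]$, yet $\ravg\ge m/6$ and $\rbay\le3$.

Some questions remain open. We have not determined the best error term in the upper bound of Theorem~\ref{thm:main}, whose order lies between $1/W$ and $1/\sqrt W$. Nor have we optimized the constants, and our upper bound on the largest quotient is far above the lower bound $1.29$. It would also be interesting to know which other assignment mechanisms have the same equivalence.

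\end{document}
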